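\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\KGD}{\mathrm{KGD}_K}
\newcommand{\vg}{\nabla_{\mathrm{V}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\toa}{\stackrel{\alpha}{\to}}

\title{A Short Proof of Convergence Control for the\\ Kernel Gradient Discrepancy}
\author{Claude}
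\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel gradient discrepancy (KGD) is a computable way to assess approximations to the minimiser of an entropy-regularised variational objective.
Its central guarantee, due to Chazal, Kanagawa, Shen, Korba and Oates, is that a sequence of distributions with vanishing KGD converges to the minimiser, together with its moments up to a chosen order.
The existing proof draws on the separation theory and the moment theory of kernel Stein discrepancies.
We give a short proof that needs neither.
One explicit test field bounds the moments of the sequence, and this bound makes it legitimate to test against fields outside the reproducing kernel Hilbert space.
Rescaling the same field then controls the tails, and compactly supported fields identify the limit.
The theorem and its converse are obtained in full, under slightly weaker assumptions, from textbook results alone.
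\end{abstract}

\noindent\textit{Keywords:} convergence control, Lyapunov function, reproducing kernel, Stein discrepancy

\section{Introduction}

Let $P$ be the probability distribution on $\R^d$ that minimises
\begin{equation}\label{eq:objective}
\mathcal{J}(Q) \coloneqq \cL(Q) + \mathrm{KLD}(Q\,\|\,Q_0),
\end{equation}
where $\cL$ is a loss, $Q_0$ is a reference distribution and KLD is the Kullback--Leibler divergence.
A linear loss gives a (generalised) Bayesian posterior.
Nonlinear losses arise for mean field neural networks and predictively oriented posteriors, and for these the density of $P$ is unavailable even up to a constant.
\citet{chazal2025} proposed the \emph{kernel gradient discrepancy} (KGD) as a measure of approximation quality in this setting.
For linear losses it reduces to the kernel Stein discrepancy (KSD) \citep{chwialkowski2016,liu2016,gorham2017}.
Their main result, Theorem~3, says that for any $\alpha\ge0$ and a suitable kernel $K$,
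\begin{equation}\label{eq:goal}
\KGD(Q_n)\to0 \quad\Longrightarrow\quad Q_n\toa P ,
\end{equation}
where $\toa$ denotes weak convergence together with convergence of moments of order $\alpha$.

The question addressed here is how much theory \eqref{eq:goal} requires.
The original proof, which is the only one we know of, has three parts.
The first shows that KGD separates $P$ from every other distribution.
It works in the dual of a weighted $C^1$ space with the strict topology, and uses a construction of rapidly decaying universal kernels from \citet{barp2024}.
The second shows that KGD is continuous.
The third obtains uniform integrability by passing to a diffusion Stein operator and invoking \citet[Lemma~3.2]{kanagawa2025}.

Most of this can be avoided by bounding the moments of $Q_n$ first.
Once they are bounded, the linear functionals that define $\KGD(Q_n)$ are equicontinuous for an ordinary supremum norm.
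They therefore tend to zero on the closure of the space of test fields in that norm, and this closure contains every field we need.
The paper is arranged as follows:
\begin{itemize}
\item Section~\ref{sec:methods} recalls KGD and introduces the test fields $u_R(x)=-x/(R^2+\|x\|^2)^{1/2}$. Section~\ref{sec:example} shows how they act for a Gaussian target.
\item Section~\ref{sec:theory} states \eqref{eq:goal} as Theorem~\ref{thm:control}, and adds the converse in Corollary~\ref{cor:iff}. The assumptions follow from those of \citet{chazal2025}. The loss need not be an interaction energy, and the spectral density of the kernel need only be positive almost everywhere.
\item Appendix~\ref{app:proofs} gives complete proofs. The proof of Theorem~\ref{thm:control} uses two pointwise inequalities, a truncated Fourier integral, Prokhorov's theorem and the uniqueness of Lebesgue measure.
\end{itemize}
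Ideas taken from earlier work are identified in Section~\ref{sec:discussion}.

\section{Methods}\label{sec:methods}

We fix notation in Section~\ref{sec:notation} and define the discrepancy and the test fields in Section~\ref{sec:kgd}.

\subsection{Set-Up and Notation}\label{sec:notation}

\paragraph*{Weights}
The Euclidean norm is written $\|\cdot\|$, and $\lesssim$ means inequality up to a constant factor.
Fix $\alpha\ge0$, $\beta>0$ and $c>0$ throughout, and for $R>0$ put
\[
a_R(x)\coloneqq(R^2+\|x\|^2)^{1/2},\qquad a\coloneqq a_c,\qquad s\coloneqq\alpha-\beta .
\]
Since $a\ge c$, we have $a^t\lesssim a^{t'}$ whenever $t\le t'$.

\paragraph*{Vector Fields}
Let $\cU$ be the normed space of $C^1$ fields $u:\R^d\to\R^d$ with
\[
\|u\|_*\coloneqq\sup_x\|u(x)\|+\sup_x|\nabla\cdot u(x)|<\infty .
\]
It contains $C_0^1$, the $C^1$ fields for which $u$ and $\nabla u$ vanish at infinity, and hence also the compactly supported fields $C_c^1$ and $C_c^\infty$.

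\paragraph*{Measures}
Let $\cP$ be the set of Borel probability measures on $\R^d$. Write $Q(h)\coloneqq\int h\dd Q$ and $\cP_\alpha\coloneqq\{Q\in\cP:Q(a^\alpha)<\infty\}$.
For $Q_n\in\cP$ and $Q\in\cP_\alpha$, the notation $Q_n\toa Q$ means that $Q_n(h)\to Q(h)$ for every continuous $h$ with $0\le h\lesssim a^\alpha$.
Equivalently, the measures $a^\alpha Q_n$ are eventually finite and converge weakly to $a^\alpha Q$.

\subsection{Kernel Gradient Discrepancy}\label{sec:kgd}

Let $q_0$ be the density of $Q_0$, let $\cL'(Q):\R^d\to\R$ be the first variation of $\cL$ at $Q$, and let $\vg\cL(Q)\coloneqq\nabla\cL'(Q)$.
Define
\[
\rho_Q\coloneqq q_0\,e^{-\cL'(Q)},\qquad
b_Q\coloneqq\nabla\log\rho_Q=\nabla\log q_0-\vg\cL(Q),
\]
and, for a differentiable vector field $v$,
\[
\cT_Qv\coloneqq b_Q\cdot v+\nabla\cdot v=\frac{\nabla\cdot(\rho_Qv)}{\rho_Q}.
\]
We call $Q\in\cP$ a \emph{stationary point} of \eqref{eq:objective} if it has a density proportional to $\rho_Q$.

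\begin{definition}[KGD; \citealp{chazal2025}]
For a matrix-valued kernel $K$ with reproducing kernel Hilbert space (RKHS) $\cH_K$, the quantity $\KGD(Q)\in[0,\infty]$ is the supremum of $|Q(\cT_Qv)|$ over those $v$ in the unit ball of $\cH_K$ for which the negative part of $\cT_Qv$ is $Q$-integrable.
\end{definition}

\noindent By scaling, every $v\in\cH_K$ that meets this integrability condition satisfies
\begin{equation}\label{eq:dual}
|Q(\cT_Qv)|\le\|v\|_{\cH_K}\,\KGD(Q).
\end{equation}
We work with the kernel recommended by \citet{chazal2025},
\begin{equation}\label{eq:kernel}
K(x,y)=a(x)^s\left(\phi(x-y)+\frac{c^2+x\cdot y}{a(x)\,a(y)}\right)a(y)^s\,I_{d\times d},
\end{equation}
and accordingly write test fields as $v=a^su$.
The important choices of $u$ are
\begin{equation}\label{eq:uR}
u_R(x)\coloneqq-\frac{x}{a_R(x)},\qquad\text{for which}\qquad
\nabla u_R(x)=-\frac{1}{a_R(x)}\left(I_{d\times d}-\frac{xx^\top}{a_R(x)^2}\right).
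\end{equation}
These fields are dilations of one another, and each belongs to $\cU$.

\section{Illustrative Example}\label{sec:example}

Take $\cL=0$, $Q_0=\mathcal{N}(0,I_{d\times d})$ and $\alpha=\beta=1$, so that $s=0$ and $b_Q(x)=-x$.
Then \eqref{eq:uR} gives
\[
\cT_Qu_R(x)\ \ge\ \frac{\|x\|^2}{(R^2+\|x\|^2)^{1/2}}-\frac dR .
\]
Suppose that $\KGD(Q_n)\to0$.
For $R=c$ the field lies in $\cH_K$, because of the linear part of \eqref{eq:kernel}, so the inequality bounds the first moments of $Q_n$.
For general $R$ the first term on the right is at least $\|x\|/\sqrt2$ on $\{\|x\|\ge R\}$.
Thus, if $Q_n(\cT_{Q_n}u_R)\to0$, this region contributes at most $\sqrt2\,d/R$ to the first moment in the limit.
Although $u_R$ need not lie in $\cH_K$, it is a $\|\cdot\|_*$-limit of fields that do, and the moment bound controls the approximation error uniformly in $n$.
The general case works in the same way.

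\section{Theoretical Guarantees}\label{sec:theory}

The results are stated under four assumptions.

\begin{assumption}[Regularity]\label{asm:reg}
The density $q_0$ is positive and $C^1$.
For each $Q\in\cP$, the first variation $\cL'(Q)$ exists and is $C^1$.
The distribution $P$ is a stationary point, and there is no other.
\end{assumption}

\begin{assumption}[Dissipativity]\label{asm:diss}
For some $r_1>0$ and $r_2\ge0$, and for all $x\in\R^d$,
\[
\|\nabla\log q_0(x)\|\lesssim1+\|x\|^\beta,\qquad
-x\cdot\nabla\log q_0(x)\ge r_1\|x\|^{\beta+1}-r_2 .
\]
In addition, $M\coloneqq\sup_{Q\in\cP,\,x\in\R^d}\|\vg\cL(Q)(x)\|<\infty$.
\end{assumption}

\begin{assumption}[Loss]\label{asm:loss}
If $Q_n\toa Q$, then $\vg\cL(Q_n)\to\vg\cL(Q)$ uniformly on compact sets.
\end{assumption}

\begin{assumption}[Kernel]\label{asm:kernel}
The kernel is \eqref{eq:kernel}, where $\phi$ is $C^2$ and $\phi(z)=\int\cos(\omega\cdot z)f(\omega)\dd\omega$ for an integrable spectral density $f$ that is positive almost everywhere.
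\end{assumption}

In place of Assumption~\ref{asm:loss}, \citet{chazal2025} impose the structural condition in the next result, whose proof is in Appendix~\ref{app:interaction}.

\begin{proposition}[Interaction energies]\label{prop:interaction}
Let Assumption~\ref{asm:reg} hold. Suppose that, for $Q\in\cP_\alpha$,
\[
\vg\cL(Q)(y)=\sum_{i=1}^r\int\nabla_iw(x_1,\dots,x_{i-1},y,x_{i+1},\dots,x_r)\prod_{j\ne i}\mathrm{d}Q(x_j),
\]
where $w$ is $C^1$ and $\|\nabla_iw(x_1,\dots,x_r)\|\lesssim(1+\|x_i\|^\beta)\prod_{j\ne i}(1+\|x_j\|^\alpha)$ for each $i$.
Then Assumption~\ref{asm:loss} holds.
\end{proposition}

\begin{remark}[Comparison of assumptions]\label{rem:compare}
Theorem~3 and Corollary~1 of \citet{chazal2025} are stated under their Assumptions 1--3 and 5--7, which imply ours.
Their 1--3 and 6 give Assumption~\ref{asm:reg}.
Their 5(i), 7(i) and 7(ii) give Assumption~\ref{asm:diss}, where $\beta=2\gamma-1>0$ in their notation.
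Their 5(ii) is the hypothesis of Proposition~\ref{prop:interaction}, and their 7(iii) gives Assumption~\ref{asm:kernel}.
Our proofs use the loss only through $\rho_Q$, so they also apply to a loss whose domain is any set containing $\cP_\alpha$, with KGD set to $\infty$ elsewhere.
\end{remark}

\subsection{Characterising Stationarity}

We need only the following classical criterion, which involves no kernel. It is proved in Appendix~\ref{app:stationarity}.

\begin{lemma}[Compactly supported fields detect stationarity]\label{lem:stationary}
Let Assumption~\ref{asm:reg} hold and let $Q\in\cP$. If $Q(\cT_Qv)=0$ for every $v\in C_c^1$, then $Q=P$.
\end{lemma}

\subsection{Convergence Control}

By Remark~\ref{rem:compare}, the next result contains Theorem~3 of \citet{chazal2025}.

\begin{theorem}[Convergence control]\label{thm:control}
Let Assumptions~\ref{asm:reg}--\ref{asm:kernel} hold.
Then $P\in\cP_\alpha$, and every sequence $(Q_n)\subset\cP$ with $\KGD(Q_n)\to0$ satisfies $Q_n\toa P$.
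\end{theorem}

\noindent See Appendix~\ref{app:control} for the proof.

\subsection{Continuity}

Continuity of KGD is needed only for the converse. The following is proved in Appendix~\ref{app:continuity}.

\begin{proposition}[Continuity and the identity property]\label{prop:continuity}
Let Assumptions~\ref{asm:reg}--\ref{asm:kernel} hold.
Then $Q_n\toa Q$ implies $\KGD(Q_n)\to\KGD(Q)$. Moreover, $\KGD(P)=0$.
\end{proposition}

\noindent Together with Theorem~\ref{thm:control}, this recovers Corollary~1 of \citet{chazal2025}:

\begin{corollary}[Characterisation of convergence]\label{cor:iff}
Under Assumptions~\ref{asm:reg}--\ref{asm:kernel}, $\KGD(Q_n)\to0$ is equivalent to $Q_n\toa P$.
\end{corollary}

\section{Discussion}\label{sec:discussion}

The simplification has two sources.
Proving the moment bound first lets a single density argument serve both to control the tails and to identify the limit.
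In particular, $P$ never has to be separated from distributions without moments, which is the purpose of the rapidly decaying kernels in the original proof.
In addition, the family $u_R$ yields the moment bound and the tail bound from the same inequality.

\paragraph*{Related Work}
Theorem~\ref{thm:control} and Corollary~\ref{cor:iff} are due to \citet{chazal2025}, apart from the weakening of the assumptions, and we keep their strategy of identifying subsequential limits.
The form of the kernel comes from \citet{barp2024} and \citet{kanagawa2025}.
Testing against an inward radial field is the usual Lyapunov argument.
It was brought to KSD by \citet{gorham2017}, whose field has the form $-x/a_R(x)^t$ at a fixed scale $R$.
The closest precedent for our tail bound is in \citet{barp2024}, extended to moments by \citet{kanagawa2025}.
There, an RKHS approximation to a truncation of the linear field is subtracted from that field.
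Our decomposition $u_R=u_c+(u_R-u_c)$ is a variant of that idea in which the approximation no longer has to preserve a pointwise inequality.
Lemma~\ref{lem:stationary} is the du Bois-Reymond argument, used for the same purpose by \citet{barp2024} and \citet{chazal2025}.
The Fourier description of a translation-invariant RKHS is standard \citep[Chapter~10]{wendland2004}.
A recent account of the KSD theory is given by \citet{liu2026}.

\paragraph*{Opportunities and Limitations}
Assumption~\ref{asm:loss} admits losses that are not interaction energies.
For example, let $\cL(Q)=\Psi(Q(g_1),\dots,Q(g_N))$, where $\Psi\in C^1(\R^N)$ and each $g_i$ is bounded and $C^1$ with bounded gradient.
Then $\vg\cL(Q)=\sum_i\partial_i\Psi(Q(g_1),\dots,Q(g_N))\nabla g_i$, so $M<\infty$ and Assumption~\ref{asm:loss} holds.
As in the original theorem, the requirement $M<\infty$ excludes the logarithmic scoring rule in general.
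The argument also relies on compactness and gives no rate of convergence.

\appendix

\section{Proofs of Theoretical Results}\label{app:proofs}

Appendices~\ref{app:prelim}--\ref{app:control} prove Theorem~\ref{thm:control}, and the remaining two subsections prove the propositions.
We use three textbook facts, the last of them only for the propositions.
\begin{enumerate}
\item[(F1)] If $k(x,y)=\langle\Phi(x),\Phi(y)\rangle_W$ for a map $\Phi$ into a real Hilbert space $W$, then the RKHS of $k$ consists of the functions $\langle h,\Phi(\cdot)\rangle_W$ with $h\in W$. The norm of such a function is the least norm of an $h$ that represents it \citep[Theorem~4.21]{steinwart2008}. The RKHS of $kI_{d\times d}$ is the $d$-fold product of this space.
\item[(F2)] A tight sequence of non-negative Borel measures on $\R^d$ with bounded total masses has a weakly convergent subsequence \citep[Theorem~8.6.2]{bogachev2007}.
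\item[(F3)] If $Q_n\to Q$ weakly in $\cP$, there are random variables $X_n\sim Q_n$ and $X\sim Q$ with $X_n\to X$ almost surely. Also, if $0\le Z_n\le G_n$, with $Z_n\to0$ and $G_n\to G$ almost surely and $\E G_n\to\E G<\infty$, then $\E Z_n\to0$ \citep[Theorems~4.30 and~1.21]{kallenberg2002}.
\end{enumerate}

\subsection{Preliminary Results}\label{app:prelim}

Assumption~\ref{asm:diss} gives $-x\cdot b_Q(x)\ge r_1\|x\|^{\beta+1}-r_2-M\|x\|$.
Since $\beta>0$, there are constants $\kappa,C_0>0$ such that, for all $Q$ and $x$,
\begin{equation}\label{eq:drift}
\|b_Q(x)\|\le C_0\,a(x)^\beta,\qquad -x\cdot b_Q(x)\ge2\kappa\,a(x)^{\beta+1}-C_0 .
\end{equation}

\begin{lemma}[Pointwise bounds]\label{lem:bounds}
Under Assumptions~\ref{asm:reg} and~\ref{asm:diss}, there is a constant $C$ such that, for all $Q\in\cP$, $u\in\cU$ and $R>0$,
\begin{align}
|\cT_Q(a^su)|&\le C\,\|u\|_*\,a^\alpha, \label{eq:upper}\\
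\cT_Q(a^su_R)&\ge\kappa\,\frac{a^{\alpha+1}}{a_R}-\frac CR. \label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
By the product rule,
\[
\cT_Q(a^su)=a^s\left\{\left(b_Q+\frac{sx}{a^2}\right)\cdot u+\nabla\cdot u\right\}.
\]
Since $x/a^2$ is bounded and $s+\beta=\alpha$, the first part of \eqref{eq:drift} gives \eqref{eq:upper}.
From \eqref{eq:uR} we have $\nabla\cdot u_R\ge-d/a_R$, so the second part of \eqref{eq:drift} gives
\[
\cT_Q(a^su_R)\ \ge\ \frac{a^s}{a_R}\bigl(-x\cdot b_Q-|s|-d\bigr)
\ \ge\ \frac{2\kappa\,a^{\alpha+1}-(C_0+|s|+d)\,a^s}{a_R}.
\]
The function $t\mapsto\kappa t^{\alpha+1}-(C_0+|s|+d)t^s$ is bounded below on $[c,\infty)$, because $s<\alpha+1$.
The last numerator is therefore at least $\kappa a^{\alpha+1}-C$, and \eqref{eq:lower} follows from $a_R\ge R$.
\end{proof}

To describe $\cH_K$, let $W\coloneqq L^2(f(\omega)\dd\omega;\mathbb{C})\oplus\R^{d+1}$, made into a real Hilbert space by taking the real part of the $L^2$ inner product. Put
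\begin{equation}\label{eq:feature}
\Phi(x)\coloneqq a(x)^s\left(\omega\mapsto e^{\ii\omega\cdot x},\ \frac{(c,x)}{a(x)}\right)\in W .
\end{equation}
Then $K(x,y)=\langle\Phi(x),\Phi(y)\rangle_WI_{d\times d}$.
By (F1), $a^su\in\cH_K$ exactly when each component of $u$ has the form
\begin{equation}\label{eq:members}
x\mapsto\operatorname{Re}\int g(\omega)e^{\ii\omega\cdot x}f(\omega)\dd\omega+\frac{z\cdot(c,x)}{a(x)},
\qquad\int|g|^2f\dd\omega<\infty,\quad z\in\R^{d+1}.
\end{equation}

\begin{lemma}[Test fields]\label{lem:fields}
Let Assumption~\ref{asm:kernel} hold and put $\cU_K\coloneqq\{u\in\cU:a^su\in\cH_K\}$.
Then $u_c\in\cU_K$, and the closure $\overline{\cU}_K$ of $\cU_K$ in $\cU$ contains $C_0^1$ and every $u_R$.
\end{lemma}

\begin{proof}
The components of $u_c$ have the form \eqref{eq:members} with $g=0$.
Given $\psi\in C_c^\infty$, write $\psi(x)=\int\hat\psi(\omega)e^{\ii\omega\cdot x}\dd\omega$, where $\hat\psi$ decays rapidly, and set
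\[
\psi_m(x)\coloneqq\operatorname{Re}\int_{\{f>1/m\}}\hat\psi(\omega)e^{\ii\omega\cdot x}\dd\omega .
\]
The $j$th component of $\psi_m$ has the form \eqref{eq:members} with $z=0$ and $g=1_{\{f>1/m\}}\hat\psi_j/f$, for which $\int|g|^2f\le m\int|\hat\psi_j|^2<\infty$.
Differentiating under the integral shows that $\psi_m\in\cU_K$ and
\[
\|\psi-\psi_m\|_*\le\int_{\{f\le1/m\}}(1+\|\omega\|)\,\|\hat\psi(\omega)\|\dd\omega .
\]
This tends to $0$ because $f>0$ almost everywhere, so $C_c^\infty\subset\overline{\cU}_K$.
Cutting off and mollifying shows that $C_c^\infty$ is dense in $C_0^1$, so $C_0^1\subset\overline{\cU}_K$.
Finally, by \eqref{eq:uR}, both $u_R(x)+x/\|x\|$ and $\nabla u_R(x)$ vanish as $\|x\|\to\infty$, for every $R$.
Hence $u_R-u_c\in C_0^1$, and $u_R\in\overline{\cU}_K$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stationary}}\label{app:stationarity}

\begin{proof}
The function $\rho_Q$ is positive and $C^1$, so $\nu\coloneqq\rho_Q^{-1}Q$ is a locally finite measure.
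Let $g:\R^d\to\R$ be smooth with compact support, and let $e_j$ be a coordinate vector.
Taking $v=ge_j/\rho_Q\in C_c^1$ gives $\int\partial_jg\dd\nu=0$.
Applied to the translates of $g$, this shows that $y\mapsto\int g(x+y)\dd\nu(x)$ has zero gradient and is thus constant.
So $\nu$ is translation invariant, and hence a multiple of Lebesgue measure.
This means that $Q$ is stationary, and therefore $Q=P$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:control}}\label{app:control}

\begin{proof}
The density $p$ of $P$ satisfies $\nabla\log p=b_P$.
By \eqref{eq:drift}, the radial derivative of $\log p$ is at most $-1$ outside some ball.
Thus $p(x)\lesssim e^{-\|x\|}$, and $P\in\cP_\alpha$.

Now let $\KGD(Q_n)\to0$. After discarding finitely many terms, we may assume that $\KGD(Q_n)\le1$ for all $n$. Write
\[
D_n(u)\coloneqq Q_n\bigl(\cT_{Q_n}(a^su)\bigr).
\]

\smallskip
\noindent\textit{Moments:}
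With $R=c$, inequality \eqref{eq:lower} reads $\cT_{Q_n}(a^su_c)\ge\kappa a^\alpha-C/c$.
In particular this function is bounded below, so \eqref{eq:dual} applies to $a^su_c\in\cH_K$ and gives
\begin{equation}\label{eq:moment}
\sup_nQ_n(a^\alpha)\le\kappa^{-1}\bigl(\|a^su_c\|_{\cH_K}+C/c\bigr)\eqqcolon B<\infty .
\end{equation}

\smallskip
\noindent\textit{Passing to the closure:}
By \eqref{eq:upper} and \eqref{eq:moment}, the integral $D_n(u)$ converges absolutely for every $u\in\cU$, and $|D_n(u)|\le CB\|u\|_*$.
For $u'\in\cU_K$ we have $D_n(u')\to0$ by \eqref{eq:dual}, and so $\limsup_n|D_n(u)|\le CB\|u-u'\|_*$.
Consequently
\begin{equation}\label{eq:closure}
D_n(u)\to0\qquad\text{for every }u\in\overline{\cU}_K .
\end{equation}

\smallskip
\noindent\textit{Tails:}
On $\{\|x\|\ge R\}$ we have $a/a_R\ge1/\sqrt2$.
Also $D_n(u_R)\to0$, by Lemma~\ref{lem:fields} and \eqref{eq:closure}.
Integrating \eqref{eq:lower} against $Q_n$ therefore gives
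\[
\limsup_{n\to\infty}\int_{\|x\|\ge R}a^\alpha\dd Q_n\le\frac{\sqrt2\,C}{\kappa R}\qquad\text{for every }R>0 .
\]
Since each $a^\alpha Q_n$ is a finite measure, the sequence $(a^\alpha Q_n)$ is tight.

\smallskip
\noindent\textit{The limit:}
By \eqref{eq:moment} and (F2), any subsequence has a further subsequence along which $a^\alpha Q_n$ converges weakly to a finite measure, which we write as $a^\alpha Q$.
Testing against the bounded continuous function $a^{-\alpha}$ shows that $Q$ is a probability measure, so $Q_n\toa Q$ along this subsequence.
Let $v\in C_c^1$.
The function $\cT_Qv$ is bounded and continuous, and $\cT_{Q_n}v\to\cT_Qv$ uniformly by Assumption~\ref{asm:loss}.
Hence, along the subsequence,
\[
Q(\cT_Qv)=\lim_nQ_n(\cT_{Q_n}v)=\lim_nD_n(a^{-s}v)=0,
\]
where the last equality is \eqref{eq:closure} for $a^{-s}v\in C_0^1\subset\overline{\cU}_K$.
Lemma~\ref{lem:stationary} gives $Q=P$.
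Every subsequence thus has a further subsequence along which $Q_n\toa P$, so the whole sequence satisfies $Q_n\toa P$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:interaction}}\label{app:interaction}

\begin{proof}
Since $\vg\cL(Q)$ is continuous, compactness reduces the claim to showing that $\vg\cL(Q_n)(y_n)\to\vg\cL(Q)(y)$ whenever $Q_n\toa Q$ and $y_n\to y$.
We may assume that all $Q_n\in\cP_\alpha$.
Take independent copies $X_n^j\to X^j$, $1\le j\le r$, of the coupling in (F3).
The $i$th term of $\vg\cL(Q_n)(y_n)$ is the expectation of
\[
Y_n\coloneqq\nabla_iw(X_n^1,\dots,X_n^{i-1},y_n,X_n^{i+1},\dots,X_n^r).
\]
Almost surely, $Y_n$ converges to the corresponding variable $Y$ for $(Q,y)$.
As $(y_n)$ is bounded,
\[
\|Y_n-Y\|\lesssim\prod_{j\ne i}a(X_n^j)^\alpha+\prod_{j\ne i}a(X^j)^\alpha .
\]
The right side converges almost surely, and its mean $Q_n(a^\alpha)^{r-1}+Q(a^\alpha)^{r-1}$ converges to the mean of its limit.
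So $\E\|Y_n-Y\|\to0$ by (F3).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:continuity}}\label{app:continuity}

\begin{proof}
Since $\phi$ is even and $C^2$, Fatou's lemma gives
\[
\int\omega_j^2f(\omega)\dd\omega\le\lim_{t\to0}\frac{2\{\phi(0)-\phi(te_j)\}}{t^2}<\infty .
\]
By dominated convergence, the map $\Phi:\R^d\to W$ in \eqref{eq:feature} is therefore $C^1$, with $\|\Phi\|_W+\|\partial_j\Phi\|_W\lesssim a^s$.
By (F1), the unit ball of $\cH_K$ consists of the fields with components $v_j=\langle h_j,\Phi(\cdot)\rangle_W$, where $\|h\|_{W^d}\le1$.
For such a field,
\[
\cT_Qv(x)=\langle h,\xi_Q(x)\rangle_{W^d},\qquad
\xi_Q\coloneqq\bigl((b_Q)_j\,\Phi+\partial_j\Phi\bigr)_{j=1}^d .
\]
By \eqref{eq:drift}, $\|\xi_Q\|_{W^d}\lesssim a^\alpha$ uniformly in $Q$.
In particular, $\cT_Qv$ is $Q$-integrable whenever $Q\in\cP_\alpha$.

\smallskip
\noindent\textit{Continuity:}
Let $Q_n\toa Q$ and take $X_n\to X$ as in (F3). For all large $n$,
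\[
|\KGD(Q_n)-\KGD(Q)|\le\E\,\|\xi_{Q_n}(X_n)-\xi_Q(X)\|_{W^d}.
\]
The integrand tends to $0$ almost surely by Assumption~\ref{asm:loss}, and it is at most a constant multiple of $a(X_n)^\alpha+a(X)^\alpha$.
Since $Q_n(a^\alpha)\to Q(a^\alpha)$, the expectation tends to $0$ by (F3).

\smallskip
\noindent\textit{Identity property:}
Let $v\in\cH_K$, so that $v$ is $C^1$ and $\|v\|+|\cT_Pv|\lesssim a^\alpha$.
Put $\chi_m(x)\coloneqq\chi(x/m)$, where $\chi$ is smooth with compact support and $\chi(0)=1$.
The divergence of a field in $C_c^1$ integrates to zero, so
\[
0=\int\nabla\cdot(p\,\chi_mv)\dd x=P(\chi_m\,\cT_Pv)+P(\nabla\chi_m\cdot v).
\]
Since $P\in\cP_\alpha$, dominated convergence as $m\to\infty$ gives $P(\cT_Pv)=0$.
Hence $\KGD(P)=0$.
\end{proof}

\end{document}
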